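# Analyzing Timed Systems with Strict and Perturbed Guards Using Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite behavior of a timed system can be viewed as a word whose positions are linked by timing constraints. Akshay, Gastin and Krishna showed that, for closed intervals with constants below $M$, realizability of such words can be checked on tree terms with $K$ colors by an automaton with $M^{O(K)}$ states. We build an automaton with $(KM)^{O(K)}$ states for arbitrary intervals, and prove that $(KM)^{\Omega(K)}$ states are necessary when $M\ge3$. Its runs also estimate how much a chosen set of constraints must be enlarged to make the word realizable. Combined with a game, this decides *robust safety*: whether some positive enlargement leaves the system without an accepting run. The procedure applies to timed systems with stacks and queues, under a bound on the tree-width of their untimed behaviors. It takes exponential time, with constants in binary and the width in unary. In particular, robust safety is ExpTime-complete for timed pushdown automata, and for timed multi-stack automata with a bound on rounds given in unary.

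## 1. Introduction

Timed automata [6] are the standard model of real-time systems, and the region abstraction makes their emptiness problem decidable. Regions can be adapted to recursion [1], but each new kind of storage calls for a new adaptation. For untimed systems there is a uniform alternative: represent runs as graphs, bound their tree-width, and test a tree automaton for emptiness [16].

Akshay, Gastin and Krishna [4] carried this method over to timed systems. Their graphs are words with timing constraints (TCWs). The central problem is *realizability*, that is, the existence of timestamps satisfying the constraints. Their main theorem [4, Theorem 4.2] checks it with $M^{O(K)}$ states on monotonic special tree terms with $K$ colors, provided that all intervals are closed and have constants below $M$. The optimized construction of [5] keeps the restriction to closed intervals. Akshay, Gastin, Jugé and Krishna [3] later handled strict constraints by defining realizability in the logic EQ-ICPDL. Their formula quantifies over the residues modulo $M$, so the generic translation to automata gives a bound exponential in $M$.

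These works assume that guards are evaluated with perfect precision. Small errors can accumulate, however, and a safe system may become unsafe under every positive enlargement of its guards [18]. The robust safety problem asks whether some positive enlargement is harmless. It is decidable for timed automata [18, 14, 8]. We know of no earlier decision procedure for timed pushdown automata.

In this paper we strengthen the main theorem of [4] so that it covers both strict and perturbed guards. Each constraint is declared *hard*, and must hold exactly, or *soft*, and may be missed by $\delta$.

We first construct a tree automaton with $(KM)^{O(K)}$ states for arbitrary intervals (Theorem 4.1). The terms need not be monotonic or special. When all constraints are hard, the automaton checks realizability, and its size is polynomial in $M$ for each $K$. The size is optimal up to the constant in the exponent when $M\ge3$, even on monotonic special terms (Theorem 4.4). Thus the bound $M^{O(K)}$ cannot be extended to strict guards.

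Next, we give each run of the automaton a value, defined as a distance in an auxiliary graph. For $\delta<1$, a word that is realizable with error $\delta$ has a run of value at least $1/\delta$. Conversely, a run of value $N$ gives a realization with error $3/N$. Robust safety thereby becomes a boundedness question. For a family of terms given by a tree automaton $\mathcal B$, we solve it in time polynomial in $|\mathcal B|\,M^K K^{K^2}$ (Theorem 5.1).

Finally, we apply this to finite runs of timed systems with stacks and queues. Robust safety over runs whose untimed graph has tree-width at most $k$ is decidable in time exponential in a polynomial of $k$ and the size of the system (Theorem 6.2). This gives ExpTime-completeness for the pushdown and round-bounded multi-stack models of [4] (Theorem 7.1). Their emptiness problems are the case without soft constraints.

Several ideas come from earlier work. The treatment of integer parts adapts [4]. Separating integer parts from the order of fractional parts goes back to [6], and is used for TCWs in [3]. Abdulla, Krcal and Yi [2] reduced a different question about precision, the sampling problem for timed automata, to boundedness. Boundedness on finite trees is decidable by the work of Colcombet and Löding [10, 11]. Our game adapts Bojańczyk's limitedness game [7], which builds on [10]. What we add is the distance that measures the enlargement, and a game for it that tracks only $O(K^2)$ quantities, independently of $M$.

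## 2. Graphs for behaviors of perturbed timed systems

Fix $M\ge2$. An *interval* is a nonempty subinterval of $[0,\infty)$ with endpoints in $\{0,\dots,M-1\}\cup\{\infty\}$. Each finite end may be open or closed. Input letters play no role here and are omitted.

### 2.1. Words with hard and soft constraints

**Definition 2.1.** A *TCW* is a finite directed multigraph on a set $V$ of points, with two kinds of edges.

- The *successor edges* $\to$ form one path that visits each point once. They define a total order $<$.
- A *constraint* goes from a point $u$ to a point $v>u$, carries an interval $I$, and is either hard or soft.

For $\delta\ge0$, a *$\delta$-realization* is a nondecreasing map $t\colon V\to\mathbb R$ such that $t(v)-t(u)\in I$ for each hard constraint and $t(v)-t(u)\in I+[-\delta,\delta]$ for each soft constraint. A TCW is *realizable* if it has a $0$-realization.

**Example 2.2.** Let $W_m$ have points $0,\dots,m$, a soft constraint $[0,0]$ between any two successive points, and a hard constraint $[1,1]$ from $0$ to $m$. It is $\delta$-realizable exactly when $\delta\ge1/m$. No $W_m$ is realizable, but for every $\delta>0$ some $W_m$ is $\delta$-realizable.

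### 2.2. Semantics of timed systems as TCWs

A *timed system* $\mathcal S$ has finitely many control states, an initial state and a set of final states. It also has a finite set $X$ of clocks and finitely many data structures, each a stack or a queue. A transition has a source, a target, a guard, a set of clocks to reset, and an operation.

A guard is a list of atoms $z\in I$ with $z\in X$. An operation does nothing, writes a symbol to a data structure, or reads and removes a symbol whose age must lie in a given interval. Every occurrence of an interval is hard or soft. The size $|\mathcal S|$ counts constants in binary. A *timed pushdown automaton* (TPDA) has one stack and no queue.

An *abstract run* is a path $\theta_1\cdots\theta_m$ from the initial state to a final state whose operations, ignoring ages, lead from empty data structures to empty data structures. We prefix it with a dummy transition $\theta_0$ that goes from a fresh state to the initial state and resets all clocks. Its *behavior* is the TCW on $0\to\cdots\to m$ with the following constraints.

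- For each atom $z\in I$ of $\theta_j$, there is a constraint to $j$ from the last point $i<j$ that resets $z$.
- For each read, there is a constraint from the matching write, carrying the age interval.

Constraints inherit their hard or soft status. Up to translation, the $\delta$-realizations of the behavior are the timings of the abstract run in the system whose soft intervals are enlarged by $\delta$.

The *skeleton* of a behavior keeps only the successor edges and the write-read edges.

**Definition 2.3.** The system $\mathcal S$ is *robustly safe* if there is $\delta>0$ such that no behavior is $\delta$-realizable. It is *robustly safe at width $k$* if this holds for the behaviors whose skeleton has tree-width at most $k$.

Without soft intervals, robust safety is ordinary emptiness.

## 3. Bounding the width of behaviors

### 3.1. Preliminaries: tree terms

For $K\ge2$, the *$(K,M)$-terms* are given by
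$$\tau::=(i)\mid \mathsf{Add}^\gamma_{i,j}\,\tau\mid \mathsf{Forget}_i\,\tau\mid \mathsf{Rename}_{i,j}\,\tau\mid \tau\oplus\tau .$$
Here $i\ne j$ are colors in $\{1,\dots,K\}$, and $\gamma$ is $\to$ or a hard or soft interval. A term denotes a multigraph $[\![\tau]\!]$ in which the *active* colors mark distinct points.

The leaf $(i)$ is one point colored $i$. The operation $\mathsf{Add}$ creates an edge between two active colors, $\mathsf{Forget}$ removes an active color, and $\mathsf{Rename}$ exchanges two colors. The operation $\oplus$ takes the disjoint union and fuses points of equal color. A graph that has a tree decomposition with bags of size at most $K$ is denoted by such a term, with the root bag colored [13].

A term is *valid* if it denotes a TCW whose first and last points are colored. We call it $\delta$-realizable if that TCW is.

Following [4], a term is *special* if the two arguments of each $\oplus$ have disjoint active colors. It is *monotonic* if constraints go from smaller to larger colors, successor edges go from an active color to the next active color, and each renaming moves an active color to a free one without passing another active color.

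For a node $x$ of $\tau$, let $G_x$ be the graph of the subterm at $x$, viewed as a subgraph of $[\![\tau]\!]$. We identify the active colors at $x$ with the points they mark. Every edge of $[\![\tau]\!]$ incident with an uncolored point of $G_x$ already belongs to $G_x$.

Tree automata are nondeterministic and bottom-up. Their size counts states and transitions.

### 3.2. Width for timed systems

**Lemma 3.1.** If the skeleton of a behavior has tree-width at most $k$, then the behavior is denoted by a valid $(K,M)$-term with $K=(k+1)(|X|+1)+2$.

*Proof.* Let $r_z(v)$ be the last point $u\le v$ that resets $z$. Take a tree decomposition of the skeleton of width at most $k$. To each bag add $r_z(v)$, for every clock $z$ and every original member $v$ of the bag.

Fix a point $u$. The points $v$ such that $u=v$, or $u=r_z(v)$ for some $z$, form an interval starting at $u$. This interval is connected in the skeleton, so the original bags meeting it form a subtree. These are the bags that now contain $u$.

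A constraint for clock $z$ entering $j$ starts at $r_z(j-1)$. It is therefore covered by any bag that originally contained $j-1$ and $j$. We have obtained a tree decomposition of the behavior. Adding the first and last points to all bags gives the result. ∎

## 4. Tree automata for validity

The following theorem is our strengthening of [4, Theorem 4.2]. We set $1/0=\infty$.

**Theorem 4.1.** In time $(KM)^{O(K)}$ one can build a tree automaton $\mathcal A^{K,M}$ with at most $(4K^2(M+2))^K$ states. Its runs $\rho$ have values $\mathrm{val}(\rho)\in\mathbb N\cup\{\infty\}$, defined below, such that the following hold for every $(K,M)$-term $\tau$.

1. If $\tau$ is valid and $\delta$-realizable, with $0\le\delta<1$, then it has an accepting run of value at least $1/\delta$.
2. If $\tau$ has an accepting run of value at least an integer $N\ge1$, then it is valid and $(3/N)$-realizable.
3. If $\tau$ has no soft constraint, then it is accepted if and only if it is valid and realizable.

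We describe the automaton in two steps. Structural rules ensure that a run describes a word together with integer and fractional parts of timestamps. Tests then check the constraints.

### 4.1. States and structural rules

A state is a tuple $q=(P,\prec,J,g,\sqsubseteq)$, where

- $P$ is a nonempty set of colors and $\prec$ is a strict total order on $P$;
- $J$ is a set of $\prec$-consecutive pairs, namely those already joined by successor edges;
- $g$ maps each consecutive pair to $\{0,\dots,M+1\}$, and records a difference of integer parts;
- $\sqsubseteq$ is a total preorder on $P$, and compares fractional parts.

There are at most $2^K\cdot K^K\cdot2^K\cdot(M+2)^K\cdot K^K$ states. A state is accepting if $J$ contains all consecutive pairs.

Write $\mathrm{cap}(m)=\min(m,M+1)$. We extend $g$ to all pairs $i\prec j$ by summing over the consecutive pairs between them and applying $\mathrm{cap}$. The triple $(\prec,g,\sqsubseteq)$ can then be restricted to any nonempty subset of $P$.

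The table gives the structural rules, from $q$ (or $q_1,q_2$) to $q'$. Components that are not mentioned stay unchanged.

| Symbol | Rule |
|---|---|
| $(i)$ | $q'$ is the unique state with $P'=\{i\}$. |
| $\mathsf{Rename}_{i,j}$ | Exchange $i$ and $j$ in $q$. |
| $\mathsf{Add}^{\to}_{i,j}$ | The pair $(i,j)$ is consecutive and not in $J$. Add it to $J$. |
| $\mathsf{Add}^{I}_{i,j}$ | We have $i\prec j$. |
| $\mathsf{Forget}_i$ | $J$ contains pairs $(h,i)$ and $(i,j)$. Replace them by $(h,j)$, and restrict the other components to $P\setminus\{i\}$. |
| $\oplus$ | $P'=P_1\cup P_2$, $J'=J_1\cup J_2$ and $J_1\cap J_2=\emptyset$. The triple $(\prec',g',\sqsubseteq')$ restricts to that of $q_1$ on $P_1$ and to that of $q_2$ on $P_2$. |

Since $q'$ must be a state, the last rule keeps the pairs of $J_1$ and $J_2$ consecutive.

Let $\tau$ be valid, let $n\colon V\to\mathbb Z$ be nondecreasing, and let $f\colon V\to(0,1)$. The state *induced* by $(n,f)$ at a node $x$ is defined as follows.

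- $P$ is the set of active colors, and $\prec$ is the order $<$ of the word.
- $J$ consists of the pairs joined in $G_x$ by a nonempty successor path with uncolored interior.
- $g(i,j)=\mathrm{cap}(n(j)-n(i))$.
- $i\sqsubseteq j$ holds exactly when $f(i)\le f(j)$.

**Lemma 4.2.** The induced states obey the structural rules, and the state at the root is accepting.

*Proof.* A successor path in a TCW visits every point between its ends. Hence the pairs in $J$ are consecutive. At the root, all consecutive pairs are in $J$. The conditions on $P$, $\prec$, $g$ and $\sqsubseteq$ are immediate.

A TCW has at most one successor path between two points. So the pair created by $\mathsf{Add}^\to$ is new, and $J_1\cap J_2=\emptyset$ at a $\oplus$ node. At such a node, a path with uncolored interior lies within one argument, which gives $J'=J_1\cup J_2$.

Consider a node $\mathsf{Forget}_i$ with child $y$. The point $i$ and the uncolored points of $G_y$ are uncolored at the root. None of them is first or last, so each has both of its successor edges, and these edges belong to $G_y$. Walking backwards and forwards from $i$ in $G_y$, we therefore reach colored points $h$ and $j$. This gives the two required pairs. ∎

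**Lemma 4.3.** Suppose that a labeling of $\tau$ by states obeys the structural rules and is accepting at the root. Then $\tau$ is valid, and the labeling is induced by some $(n,f)$.

*Proof.* Give each successor edge the weight $g(i,j)$ stored at the node that creates it. The following invariant holds at every node $x$.

> (I) For each $(i,j)\in J$ there is a successor path from $i$ to $j$ with uncolored interior and capped weight $g(i,j)$. Every successor edge and every uncolored point of $G_x$ occurs exactly once in these paths.

Indeed, $\mathsf{Add}^\to$ creates a path with one edge, $\mathsf{Forget}$ concatenates two paths, and $\oplus$ unites two families of paths. The other operations preserve (I).

At the root, the paths concatenate in the order $\prec$. The result visits every point once, uses every successor edge, and has colored ends. Let $<$ be its order, and let $n(v)$ be its weight up to $v$.

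Call a pair $i\prec j$ at a node *correct* if $i<j$ as points and $g(i,j)=\mathrm{cap}(n(j)-n(i))$. Pairs in $J$ are correct by (I). If all consecutive pairs at a node are correct, then so are all its pairs. In particular, all pairs at the root are correct.

Correctness passes from a node to its children. Except at $\mathsf{Forget}_i$, the components $\prec$ and $g$ of a child are restrictions of those of its parent, up to renaming. At $\mathsf{Forget}_i$, a consecutive pair of the child is either a pair of the parent, or contains $i$ and lies in $J$. Hence all pairs are correct. In particular constraints go forwards, and $\tau$ is valid.

Define $f$ from the root downwards. At the root, choose values in $(0,1)$ that realize $\sqsubseteq$. Every other point is forgotten at exactly one node. When passing from that node to its child, give the point a value in the position prescribed by the child's preorder. This is possible because $(0,1)$ is dense and has no endpoints. The labeling is then induced by $(n,f)$. ∎

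### 4.2. Tests and values

A *bound* is an inequality $t(b)-t(a)\le c$ or $t(b)-t(a)<c$, where $c$ is an integer and $|c|<M$. A constraint gives one bound for each finite end of its interval, and these bounds inherit its status. A successor edge $u\to v$ gives the hard bound $t(u)-t(v)\le0$.

At the node that creates the edge, both $a$ and $b$ are colored. Put $g(a,b)=-g(b,a)$ when $b\prec a$, and define the *excess* of the bound as $e=g(a,b)-c$. The transitions of $\mathcal A^{K,M}$ are those that obey the structural rules and pass the following tests at $\mathsf{Add}$ nodes.

- For a hard bound, either $e<0$, or $e=0$ and $b\sqsubseteq a$. In the second case a strict bound also requires $a\not\sqsubseteq b$.
- For a soft bound, $e\le1$.

All transitions can be listed in time $(KM)^{O(K)}$.

In a state induced by $(n,f)$, compare $e$ with $e^*=n(b)-n(a)-c$. Either they are equal, or both are at least $2$, or both are at most $-2$. So we may use $e^*$ in place of $e$, both in the tests and in the definition below. For $t=n+f$ we have
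$$t(b)-t(a)-c=e^*+f(b)-f(a),\qquad |f(b)-f(a)|<1. \tag{1}$$
Consequently, a hard bound passes its test exactly when $t$ satisfies it.

A run $\rho$ defines a directed graph $H(\rho)$ on $V\cup\{\bot,\top\}$, with arcs of cost $0$ or $1$. The two new vertices stand for the fractional values $0$ and $1$. Each node contributes the following arcs.

- For distinct colored points with $b\sqsubseteq a$, an arc $(a,b)$ of cost $0$.
- For a soft bound tested at the node with $e=0$, an arc $(a,b)$ of cost $1$.
- For a soft bound tested at the node with $e=1$, two arcs $(a,\top)$ and $(\bot,b)$, each of cost $1$.

We define $\mathrm{val}(\rho)$ as the distance from $\bot$ to $\top$ in $H(\rho)$.

*Proof of Theorem 4.1.* **Part 1.** Translate a $\delta$-realization $t$ so that none of its values is an integer. Write $t=n+f$ with $n=\lfloor t\rfloor$, and take the induced states. By Lemma 4.2 they obey the structural rules and are accepting at the root. The hard tests succeed. For a soft bound, (1) gives $e^*+f(b)-f(a)\le\delta<1$, so $e^*\le1$. We thus have an accepting run $\rho$.

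Put $f(\bot)=0$ and $f(\top)=1$. Every arc $(u,v)$ of cost $w$ satisfies $f(v)-f(u)\le w\delta$. This is immediate for the first two kinds of arcs. For the third kind, (1) gives
$$\big(f(\top)-f(a)\big)+\big(f(b)-f(\bot)\big)\le\delta,$$
and both summands are positive. Summing along a path of cost $w$ from $\bot$ to $\top$ gives $1\le w\delta$. Hence $\mathrm{val}(\rho)\ge1/\delta$.

**Part 2.** By Lemma 4.3, $\tau$ is valid and the run is induced by some $(n,f)$. Extend $f$ to $\bot$ and $\top$ as above, and define
$$h(v)=\frac{\min(N,\mathrm{dist}(\bot,v))}{N},\qquad \varepsilon=\frac1{2N},\qquad f'=(1-\varepsilon)h+\varepsilon f .$$
Since the value is at least $N$, we have $f'(\bot)=0$, $f'(\top)=1$ and $f'(V)\subseteq(0,1)$. An arc $(u,v)$ of cost $w$ satisfies $h(v)-h(u)\le w/N$.

Suppose that $a$ and $b$ are colored at the same node and $f(b)\le f(a)$. The arc of cost $0$ gives $h(b)\le h(a)$. Thus $f'(b)\le f'(a)$, with strict inequality if $f(b)<f(a)$. So the run is also induced by $(n,f')$. The map $t=n+f'$ therefore satisfies all hard bounds, and in particular it is nondecreasing.

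Along an arc of cost $1$, the map $f'$ increases by at most $(1-\varepsilon)/N+\varepsilon<3/(2N)$. Now apply (1), with $f'$ in place of $f$, to a soft bound. The quantity $t(b)-t(a)-c$ is negative if $e<0$. It is the increase of $f'$ along one arc if $e=0$, and the sum of the increases along two arcs if $e=1$. In every case it is strictly below $3/N$. Hence $t$ is a $(3/N)$-realization.

**Part 3.** Without soft constraints no arc leaves $\bot$, so all runs have value $\infty$. Moreover, $\delta$-realizability does not depend on $\delta$. Apply Parts 1 and 2. ∎

On monotonic special terms, $\prec$ can be omitted whenever the colors follow the order of the word, as in [4]. With closed hard intervals, integer timestamps suffice [4, Lemma 4.1], so $\sqsubseteq$ can be omitted too. This leaves $M^{O(K)}$ states.

### 4.3. A matching lower bound

**Theorem 4.4.** Let $M\ge3$ and $K\ge9$. Suppose that a tree automaton accepts, among the valid monotonic special $(K,M)$-terms without soft constraints, exactly the realizable ones. Then its number of states is at least
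$$\max\big(M^{K-1},\ \lfloor (K-4)/5\rfloor!\big)=(KM)^{\Omega(K)} .$$

*Proof.* We use the fooling-set argument. We give terms $\sigma_\alpha$ and contexts $C_\beta$ such that $C_\beta[\sigma_\alpha]$ is always valid, monotonic and special, and is realizable exactly when $\alpha=\beta$. Choose an accepting run on each $C_\alpha[\sigma_\alpha]$. The states at the roots of the $\sigma_\alpha$ are distinct, since otherwise exchanging subterms would give an accepted unrealizable term.

For the first bound, let $\alpha,\beta\in\{0,\dots,M-1\}^{K-1}$. The term $\sigma_\alpha$ creates points $1,\dots,K$, with a constraint $[\alpha_i,\alpha_i]$ from $i$ to $i+1$. The context $C_\beta$ adds the constraints $[\beta_i,\beta_i]$ and the successor edges, and forgets the inner colors.

For the second bound, let $k=\lfloor(K-4)/5\rfloor$, and let $\alpha,\beta$ be permutations of $\{1,\dots,k\}$. The word is a concatenation of rows $r=2,\dots,2k+1$. Row $r$ begins with a point $\ell_r$, continues with the points $(r,i)$ for $1\le i\le r/2$, and ends with a point $m_r$. The points $(r,i)$ are sorted by $\alpha(i)$ in even rows and by $\beta(i)$ in odd rows. The constraints are

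- $[2,2]$ from $(r,i)$ to $(r+2,i)$, whenever both points exist;
- $[1,1]$ from $(2i,i)$ to $(2i+1,i)$, for $1\le i\le k$;
- $(0,\infty)$ between successive points of the form $(r,i)$ within each of the last two rows.

Every realization satisfies $t(2k+1,i)=t(2k,i)+1$ for all $i$. Timestamps increase strictly along these points in both rows, so $\alpha=\beta$. Conversely, if $\alpha=\beta$, a realization is given by $t(\ell_r)=r$, $t(m_r)=r+1$ and $t(r,i)=r+\alpha(i)/(k+1)$.

The *interface* consists of the $3k$ points $\ell_{2i}$, $(2i,i)$ and $m_{2i}$. The term $\sigma_\alpha$ builds the even rows one at a time, with all edges among their points. It leaves just the interface colored, by $1,\dots,3k$ in the order of the word.

The context builds the odd rows one at a time and adds the remaining edges. It then forgets everything except the first and last points. Its edges meet the even rows only in the interface, so it depends only on $\beta$.

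At any moment, only the interface and two rows need colors. This takes at most $3k+2(k+2)\le K$ colors. Each point is introduced once, by $\oplus$ with a leaf of a free color, so the term is special. Before each introduction we shift colors, without changing their order, to free one in the required position. Colors then always follow the order of the word, and the term is monotonic.

Finally, the maximum of the two bounds is at least their geometric mean, which is $(KM)^{\Omega(K)}$. ∎

## 5. Tree automata and robust safety

**Theorem 5.1.** Let $\mathcal B$ be a tree automaton on $(K,M)$-terms. There is a bound $T=(|\mathcal B|\,M^K K^{K^2})^{O(1)}$ such that exactly one of the following holds, and one can decide which in time $T$.

1. For every $\delta>0$, the automaton $\mathcal B$ accepts a valid $\delta$-realizable term.
2. The automaton $\mathcal B$ accepts no valid $2^{-T}$-realizable term.

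By Theorem 4.1, the first case holds exactly when the values of the accepting runs of $\mathcal B\times\mathcal A^{K,M}$ have no finite upper bound. A path in $H(\rho)$ may move up and down many branches of the term. We first replace such paths by threads that descend one branch. We then decide boundedness by a game.

### 5.1. From paths to threads

The *ports* of a node $x$ are its colored points together with $\bot$ and $\top$. In this section, a *pair* is an ordered pair of distinct ports. There are at most $\nu=(K+2)^2$ pairs. Let $H_x$ consist of the arcs contributed by $x$ and its descendants. For a pair $p$, let $d_x(p)$ be its distance in $H_x$.

A *piece* at $x$ is one of the following.

- A *local* piece is an arc contributed by $x$, with its cost.
- A *child* piece $(y,p)$ consists of a child $y$ and a pair $p$ of $y$. It leads from the first port of $p$ to the second, and has cost $d_y(p)$.

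A *route* for $(a,b)$ is a sequence of pieces that leads from $a$ to $b$ without repeating a vertex. The ports of $x$ and of its children form a set $U$ of at most $K+2$ vertices. So a route has at most $K+1$ pieces.

The distance $d_x(p)$ is the least cost of a route for $p$, or $\infty$ if there is none. Indeed, a route of finite cost expands to a walk in $H_x$. Conversely, cut a simple shortest path at its visits to $U$. A vertex outside $U$ is incident only with arcs of $H_y$ for one child $y$. Hence each segment is a local arc, or a path in one $H_y$ between ports of $y$.

The pieces and routes, apart from the costs of child pieces, depend only on the transition at $x$. In particular, the set of pairs at distance $0$ can be computed deterministically bottom-up. Let $\mathcal C$ be $\mathcal B\times\mathcal A^{K,M}$ with this set added to its states. A transition of $\mathcal C$ determines which of its pieces have cost $0$.

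A *ranking* of a transition is a total order on its pieces. The *leader* of a route is its highest piece. A ranked transition determines the following objects.

- A pair $p$ is *terminal* if some route for $p$ has a local leader.
- Each route for $p$ with a leader $(y,p')$ gives a *link* from $p$ to the pair $p'$ of $y$. The link has weight $1$ if another piece of the route has nonzero cost, and weight $0$ otherwise.

We identify links that have the same source, target and weight. A *ranked run* is a run of $\mathcal C$ with a ranking at every node. A *thread* is a possibly empty sequence of consecutive links down a branch. Its weight is the sum of the weights of its links. It is *complete* if it ends at a terminal pair.

**Lemma 5.2.** Let $p$ be a pair at a node $x$ of a ranked run.

1. If $d_x(p)$ is finite, then some complete thread from $p$ has weight at most $d_x(p)$.
2. Suppose that all rankings sort the pieces by nondecreasing cost. If a complete thread from $p$ has weight $m$, then $d_x(p)\le(K+1)^{m+1}$.

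*Proof.* For the first part, use induction on the height of $x$, and take a cheapest route for $p$. If its leader is local, the empty thread is complete. Otherwise the route gives a link of weight $w$ to some $(y,p')$, and $w+d_y(p')\le d_x(p)$. Apply the induction hypothesis to $p'$.

In the second part, every leader is a costliest piece of its route. So a terminal pair has distance at most $K+1$. A link from $p$ at $x$ to $p'$ at $y$ satisfies $d_x(p)\le d_y(p')$ if its weight is $0$, and $d_x(p)\le(K+1)\,d_y(p')$ if its weight is $1$. Combine these inequalities along the thread. ∎

### 5.2. The boundedness game

The game is played by Eve and Adam. A configuration $(q,A)$ consists of a state of $\mathcal C$ and a set of pairs. Eve starts by choosing an accepting state $q$, and $A=\{(\bot,\top)\}$. Each round has two steps.

1. Eve chooses a ranked transition of $\mathcal C$ with target $q$. If she cannot move, or if some pair of $A$ is terminal, Adam wins. Otherwise, if the transition reads a leaf, Eve wins.
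2. Adam chooses a child $y$. He selects a set of links from $A$ to pairs of $y$, with at most one link into each pair. The next configuration consists of the state of $y$ and the targets of the selected links.

Eve wins an infinite play if the selected links contain an infinite thread of infinite weight, starting at the initial pair.

A Büchi automaton with $2\nu$ states recognizes this condition by guessing the thread. We use three standard results.

- A Büchi automaton with $m$ states can be converted to a deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [17].
- Parity games are positionally determined [15].
- A parity game with $s$ positions and at most $\log s$ priorities is solvable in polynomial time [9]. By padding, a game with $d$ priorities is solvable in time polynomial in $s+2^d$.

A transition has $O(\nu)$ pieces, hence $2^{O(\nu\log\nu)}$ rankings. Adam has at most $2(2\nu+1)^\nu$ replies. Taking the product with the deterministic parity automaton gives an equivalent parity game with
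$$s=(|\mathcal B|\,M^K K^{K^2})^{O(1)}$$
positions and $O(K^2)$ priorities. It can be built and solved within a time bound of the same form.

**Lemma 5.3.** If the values of the accepting runs of $\mathcal C$ have a finite upper bound, then Adam wins. If Adam wins, then all these values are at most $N_0=(K+1)^{s\nu+1}$.

*Proof.* Suppose first that all values are at most $N$. A *record* is a partial map $c$ from pairs to $\{0,\dots,N\}$. Call $(q,c)$ *good* if every ranked run with root state $q$ has a complete thread that starts at the root in some $p\in\mathrm{dom}(c)$ and has weight at most $N-c(p)$. By Lemma 5.2(1), every accepting state is good with the record $(\bot,\top)\mapsto0$.

Adam maintains a good $(q,c)$ with $A=\mathrm{dom}(c)$. Suppose that Eve chooses a ranked transition in which no pair of $A$ is terminal. For each child $y$, with state $q_y$, put
$$c_y(p')=\min\{\,c(p)+w : p\in A \text{ has a link of weight } w \text{ to } (y,p')\,\}.$$
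Leave $c_y(p')$ undefined if there is no such link or if the minimum exceeds $N$.

We claim that some $(q_y,c_y)$ is good. In particular, the transition does not read a leaf. Suppose otherwise. Choose for each child a ranked run showing that $(q_y,c_y)$ is not good, and attach these runs below Eve's transition. Since $(q,c)$ is good, the resulting run has a complete thread from some $p\in A$ of weight at most $N-c(p)$. The pair $p$ is not terminal, so the thread begins with a link to some $(y,p')$, say of weight $w$. The rest of the thread has weight at most $N-c(p)-w\le N-c_y(p')$. This contradicts the choice of the run for $y$.

Adam moves to a good child $y$. For each pair in $\mathrm{dom}(c_y)$ he selects one link that attains the minimum. Along a selected link the record grows by exactly the weight of the link, and it never exceeds $N$. So every selected thread has weight at most $N$, and Adam wins.

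Conversely, fix a positional winning strategy for Adam in the parity game. Take an accepting run $\rho$ and rank its pieces by cost. Let Eve play this ranked run along the branch that Adam chooses. The play is finite and Eve is never stuck, so it ends with a terminal pair in $A$. Following the selected links backwards gives a complete thread from $(\bot,\top)$, say of weight $m$.

Suppose that $m>s\nu$. Among the rounds in which this thread takes a link of weight $1$, two start at the same position of the parity game and with the thread at the same pair. Eve can repeat forever the moves made between these two rounds. Adam's positional strategy repeats its replies, and the selected links then contain an infinite thread of infinite weight. This is impossible, because his strategy is winning. Hence $m\le s\nu$, and Lemma 5.2(2) gives $\mathrm{val}(\rho)\le N_0$. ∎

*Proof of Theorem 5.1.* Solve the game. If Eve wins, the values have no finite bound by Lemma 5.3, and Theorem 4.1(2) gives the first case. If Adam wins, Lemma 5.3 and Theorem 4.1(1) show that no valid accepted term is $\delta$-realizable for any $\delta<1/N_0$. Choose $T$ larger than both the running time and $\log_2N_0$. ∎

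The exponentially small threshold cannot be avoided. By repeated doubling, an automaton of size $O(h)$ on $(3,2)$-terms can accept a single term denoting the word $W_{2^h}$ of Example 2.2. The game avoids rescaling the constants by such a threshold, which would cost a further exponential.

## 6. Tree automata for timed systems

It remains to recognize the behaviors of a system. The construction adapts [4, Section 5] to our terms and to queues.

**Lemma 6.1.** Let $\mathcal S$ be a timed system with constants below $M$. In time $2^{O(K^2|\mathcal S|)}$ one can build a tree automaton that accepts exactly the valid $(K,M)$-terms denoting behaviors of $\mathcal S$.

*Proof.* The automaton maintains $(P,\prec,J)$ by the structural rules, with the same acceptance condition. Apply Lemmas 4.2 and 4.3 with $g=0$ and the trivial preorder. They show that this component checks validity, that $\prec$ is the order of the word, and that (I) holds.

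At each leaf the automaton guesses a transition of $\mathcal S$, or $\theta_0$. It remembers the guess while the point is colored. Guesses must agree at fused points, and control states must match along successor edges. The first point must carry $\theta_0$, and the last transition must enter a final state.

Each point has *obligations*: one incoming constraint for each atom of its guard, one outgoing constraint if it writes, and one incoming constraint if it reads. When a constraint from $i$ to $j$ is added, the automaton guesses its role. There are two possibilities.

- It serves an atom $z\in I$ of $j$, and $i$ resets $z$.
- It serves a write at $i$ and a read at $j$, of the same symbol on the same data structure.

In both cases its interval and status must be the prescribed ones. The automaton records the obligations already met at colored points. It rejects if one is met twice, whether at $\mathsf{Add}$ or at $\oplus$. It also rejects if one is unmet when the point is forgotten or reaches the root.

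The guesses describe a behavior exactly when none of the following *conflicts* occurs.

- A constraint $(u,v)$ for clock $z$ and a reset of $z$ at $w$ satisfy $u<w<v$.
- Two constraints $(u,v)$ and $(u',v')$ for the same stack satisfy $u<u'<v<v'$.
- Two constraints $(u,v)$ and $(u',v')$ for the same queue satisfy $u<u'$ and $v'<v$.

The *cell* of a point is its color if it has one. Otherwise it is the pair of $J$ on whose path the point lies. Cells are ordered by $\prec$. For each clock and each data structure, the automaton stores the pairs of cells joined by its constraints. For each clock it also stores the cells containing a reset. At $\mathsf{Forget}$, three cells merge. At all other nodes, cells persist up to renaming.

A conflict involves two items, each a constraint or a reset. Consider a lowest node at which both are present. Either one item is a constraint just added between colored points, or the two items come from different arguments of $\oplus$, where $J_1\cap J_2=\emptyset$. In both cases, a point of one item and a point of the other are either the same colored point or lie in different cells. Their order is therefore known. Conflicts are defined by such comparisons alone, so the automaton can reject exactly when one arises.

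The stored information takes $O(K^2|\mathcal S|)$ bits. ∎

**Theorem 6.2.** Given a timed system $\mathcal S$ and an integer $k$, robust safety at width $k$ is decidable in time $2^{\mathrm{poly}(k,|\mathcal S|)}$. If it holds, it is witnessed by $\delta=2^{-2^{\mathrm{poly}(k,|\mathcal S|)}}$.

*Proof.* Choose $M\le2^{O(|\mathcal S|)}$ above all constants of $\mathcal S$, and put $K=(k+1)(|X|+1)+2$. By Lemma 3.1, every behavior whose skeleton has tree-width at most $k$ has a valid $(K,M)$-term. Such terms may also denote behaviors with wider skeletons, which we now exclude.

Extend the automaton of Lemma 6.1 as follows. At each node it guesses a set of at most $k+1$ colored points, called the *core* of the node. It checks that both ends of a skeleton edge are in the core of the node that creates the edge. It also checks that, for every point, the nodes whose core contains it form a nonempty connected set.

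For the last check, call a node a *top* for a point if its core contains the point and either it is the root or the core of its parent does not. The condition says that each point has exactly one top. The automaton counts tops up to two for each colored point, adds the counts at $\oplus$, and checks the count when the point is forgotten or reaches the root. This multiplies its size by $2^{O(K)}$.

In an accepting run, the cores form a tree decomposition of the skeleton of width at most $k$. Conversely, start from such a decomposition and enlarge its bags as in Lemma 3.1. Color the points so that each enlarged bag has distinct colors. For each bag, build a term in three steps: join leaves for all points of the enlarged bag; add the edges assigned to the bag; and join the terms of its children, after forgetting their points outside the enlarged bag. Assign each skeleton edge to a bag that originally contained both its ends.

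Associate the $\mathsf{Forget}$ nodes with the child bag and the other new nodes with the current bag. Let the core of a node consist of its colored points that belong to the associated original bag. For each point, the nodes whose core contains it are then connected and nonempty, as are the original bags containing it. So these cores pass the checks.

The resulting automaton $\mathcal B$ therefore denotes exactly the behaviors whose skeleton has tree-width at most $k$. Its size is $2^{O(K^2|\mathcal S|)}$. Apply Theorem 5.1. ∎

## 7. Dense time pushdown and multi-stack systems

Consider a system with $m$ stacks and no queue. A *context* is a factor of a run that uses at most one stack. A *round* is a sequence of $m$ possibly empty contexts, for stacks $1,\dots,m$ in this order.

**Theorem 7.1.** Robust safety is ExpTime-complete for TPDA. It is also ExpTime-complete for multi-stack systems restricted to $r\ge1$ rounds, with $r$ in unary. The upper bounds allow arbitrary hard and soft intervals with binary constants. Hardness holds for TPDA in which all intervals are soft.

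*Proof.* The skeleton of a TPDA behavior is a path with noncrossing arcs. It is outerplanar, so its tree-width is at most $2$. Theorem 6.2 with $k=2$ thus decides robust safety.

For multi-stack systems, enforce the bound on rounds in the finite control, as in [4]. A behavior then consists of at most $rm$ contexts, where point $0$ is counted in the first. Delete the first point of every nonempty context. No remaining skeleton edge joins contexts of different stacks, and the contexts of each stack induce an outerplanar graph. Hence the skeleton has tree-width at most $rm+2$, and Theorem 6.2 applies.

For hardness, consider pushdown automata with Boolean variables $b_1,\dots,b_h$, all initially true. A step tests and assigns variables and performs a stack operation. Their emptiness problem is ExpTime-hard. Indeed, they simulate auxiliary pushdown automata with polynomial work space, and these accept exactly the languages in ExpTime [12].

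Use clocks $z,z_1,\dots,z_h$, and simulate one step by a *sweep* of $h+1$ transitions, each guarded by $z\in[3,3]$. The $i$-th transition guesses the current value of $b_i$, subject to the test made by the step. It checks $z_i\in[0,3]$ if the guess is true and $z_i\in[6,\infty)$ if it is false. It resets $z_i$ exactly when the new value is true. The last transition performs the stack operation, with age interval $[0,\infty)$ for a read, and resets $z$. All intervals are soft.

A correct simulation is realized exactly by executing sweep $j$ at time $3j$. Conversely, take a $\delta$-realization with $\delta\le1/2$. The transitions of one sweep lie within $2\delta$ of each other. When $z_i$ is tested, its value is therefore at most $3+3\delta$ if $b_i$ is true, and at least $6-2\delta$ if $b_i$ is false. Since $3+3\delta<6-\delta$ and $6-2\delta>3+\delta$, every guess is correct. The TPDA is thus robustly safe exactly when the given automaton has no accepting run. A TPDA is a system with one stack and one round, so this proves both lower bounds. ∎

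## 8. Conclusion

One tree automaton handles closed, strict and perturbed timing constraints. For $M\ge3$, the number of states needed for realizability is $(KM)^{\Theta(K)}$. Distances in the runs of the automaton determine robust safety, and a bound on the tree-width of the untimed behaviors is all that an application requires.

Our results concern finite, totally ordered behaviors and the enlargement of intervals. Infinite runs and drifting clocks are left for future work. We also do not know whether the factor $K^{O(K^2)}$ in Theorem 5.1 can be lowered to $K^{O(K)}$.

## References

1. P. A. Abdulla, M. F. Atig and J. Stenman. Dense-timed pushdown automata. *LICS*, 2012.
2. P. A. Abdulla, P. Krcal and W. Yi. Sampled semantics of timed automata. *Logical Methods in Computer Science* 6(3), 2010.
3. S. Akshay, P. Gastin, V. Jugé and S. N. Krishna. Timed systems through the lens of logic. *LICS*, 2019.
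4. S. Akshay, P. Gastin and S. N. Krishna. Analyzing timed systems using tree automata. *Logical Methods in Computer Science* 14(2:8), 2018. arXiv:1604.08443.
5. S. Akshay, P. Gastin, S. N. Krishna and I. Sarkar. Towards an efficient tree automata based technique for timed systems. *CONCUR*, 2017. arXiv:1707.02297.
6. R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2), 1994.
7. M. Bojańczyk. Star height via games. *LICS*, 2015. arXiv:1708.03603.
8. P. Bouyer, N. Markey and O. Sankur. Robust model-checking of timed automata via pumping in channel machines. *FORMATS*, 2011.
9. C. S. Calude, S. Jain, B. Khoussainov, W. Li and F. Stephan. Deciding parity games in quasipolynomial time. *STOC*, 2017.
10. T. Colcombet and C. Löding. The nesting-depth of disjunctive μ-calculus for tree languages and the limitedness problem. *CSL*, 2008.
11. T. Colcombet and C. Löding. Regular cost functions over finite trees. *LICS*, 2010.
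12. S. A. Cook. Characterizations of pushdown machines in terms of time-bounded computers. *Journal of the ACM* 18(1), 1971.
13. B. Courcelle and J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.
14. M. De Wulf, L. Doyen, N. Markey and J.-F. Raskin. Robust safety of timed automata. *Formal Methods in System Design* 33, 2008.
15. E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.
16. P. Madhusudan and G. Parlato. The tree width of auxiliary storage. *POPL*, 2011.
17. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.
18. A. Puri. Dynamical properties of timed automata. *Discrete Event Dynamic Systems* 10, 2000.
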